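\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\JS}{\mathrm{JS}}
\newcommand{\Mix}{\mathsf{Mix}_\gamma}
\newcommand{\eps}{\varepsilon}

\title{A Convexity Proof of the Stability of the PL+JS Statistic\\ for Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Nakayama's theorem that the PL+JS statistic, the Jensen--Shannon distance between the normalized persistence landscapes of two point clouds, is $1/2$-H\"older continuous for the Hausdorff distance. After a small perturbation, a normalized landscape is a mixture of the old one and a remainder of small weight. The theorem follows because the Jensen--Shannon divergence is convex and bounded. The proof uses no stability theorem for persistence diagrams, no derivative estimates, and no triangle inequality for the Jensen--Shannon distance. It also removes the support assumption of the original statement and gives a smaller constant, of optimal order in the regularization parameter.
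\end{abstract}

% -----------------------------------------------
\section{Introduction}
% -----------------------------------------------
A statistic that is meant to detect changes in the shape of data should react little when the data points move only slightly. For statistics built from persistent homology, this is usually shown by passing through the bottleneck distance between persistence diagrams, and then estimating each later stage of the construction in turn.

\citet{nakayama2025} takes this route for the PL+JS statistic, which turns the persistence landscapes of two point clouds into probability densities and measures their Jensen--Shannon (JS) distance. The main theorem about this statistic \citep[Theorem~9]{nakayama2025} says that it is $1/2$-H\"older continuous in the two clouds, with an explicit constant.

This paper proves the theorem by a more direct argument. There are two contributions.

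\begin{enumerate}[label=(\arabic*)]
\item \textbf{A proof by convexity:}
We compare the densities of nearby clouds by their ratio instead of their difference. Normalization then only squares the bound on the ratio, and one application of convexity finishes the proof. The topological input, which is known, is proved here from a single factorization of simplicial maps.

\item \textbf{A stronger statement:}
The bound holds for arbitrary finite clouds, and a perturbation may change the number of points. Without uniform mixing, the constant grows like $\theta^{-1/2}$ instead of $\theta^{-2}$ as the regularization parameter $\theta$ tends to $0$. An example shows that this order cannot be improved.
\end{enumerate}

The complete proof is in Section~\ref{sec:continuity}. It relies only on the three textbook facts listed in Section~\ref{sec:facts}.

% -----------------------------------------------
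\section{Background and Related Work}
% -----------------------------------------------
\subsection{The Existing Proof}
The only earlier proof known to us is that of \citet[Section~4.2]{nakayama2025}. Its topological half interleaves two Vietoris--Rips persistence modules, applies the stability theorem for diagrams to obtain a bottleneck matching, and then applies the stability of landscapes under such matchings. Its analytic half bounds the densities from above and below, and shows that they depend on the diagram in a Lipschitz way in the supremum norm. It then bounds the partial derivatives of $u\log(u/v)$ on a rectangle and integrates the resulting estimates.

\subsection{Landscapes, Convexity, and Related Work}
The ideas that we use in place of these steps have well-known precedents. The contiguity argument for Vietoris--Rips complexes is that of \citet[Sections~3--4]{chazal2014}, and Nakayama uses it as well. \citet{bubenik2015} defined landscapes through ranks of maps in homology and observed that their stability can be read from these ranks. The rank inequality \eqref{eq:erosion} below is the one that defines the erosion distance of \citet{patel2018}, which equals the landscape distance \citep{ayhan2025}. Lemma~\ref{lem:landscape} is therefore not new. We include its proof to show how little of the theory it needs.

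On the analytic side, it is classical that a bounded convex function is Lipschitz away from the boundary of its domain. The version closest to ours is that of \citet{kwon2017}, who bounds the variation of such a function in terms of the Funk, Thompson and Hilbert metrics. Inequality \eqref{eq:convex} is an instance of this principle. Related decompositions into mixtures give the continuity bounds for entropies of \citet{alicki2004} and \citet{winter2016}. Our contribution is the observation that the regularization in the PL+JS statistic supplies exactly the ratio bound that this principle requires.

% -----------------------------------------------
\section{Persistence Landscapes and the JS Divergence}
% -----------------------------------------------
\subsection{Notation}
A \emph{point cloud} is a tuple $x=(x_1,\dots,x_N)$ of points of $\mathbb R^d$, with $N\ge1$. The Hausdorff distance $d_H(x,y)$ is the least $\eps\ge 0$ such that every point of either cloud lies within distance $\eps$ of a point of the other. The Vietoris--Rips complex at scale $r\ge0$ is
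\[
K_r(x):=\bigl\{\emptyset\ne\sigma\subset\{1,\dots,N\}:\ \|x_i-x_j\|\le r\text{ for all }i,j\in\sigma\bigr\}.
\]
Fix a degree $\ell\ge0$, and take homology with coefficients in $\mathbb Z/2\mathbb Z$. The persistence diagram of this filtration in degree $\ell$ is a finite multiset of intervals $[b,e)$ with $0\le b<e\le\infty$, called the \emph{bars} of $x$. Since $K_r(x)$ is a full simplex for large $r$, the only infinite bar is a single $[0,\infty)$ when $\ell=0$.

As in \citet[Appendix~A.5]{nakayama2025}, landscapes are formed from the finite bars. The $m$-th \emph{landscape layer} $\lambda_m(x)(t)$ is the $m$-th largest of the numbers
\[
\max\{0,\min\{t-b,\,e-t\}\},\qquad [b,e)\text{ a finite bar of }x,
\]
and is $0$ if there are fewer than $m$ finite bars.

Fix $S>0$. Let $\mathcal P$ be the convex set of probability densities on $[0,S]$, and let $u_S\equiv1/S$. For $p,q\in\mathcal P$, the \emph{JS divergence} is
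\[
\JS(p\Vert q):=\frac12\int_0^S\Bigl(p\log_2\frac{2p}{p+q}+q\log_2\frac{2q}{p+q}\Bigr)dt,
\]
where a term with prefactor $0$ is read as $0$. The symbol $\log$ without a subscript is the natural logarithm.

\subsection{Three Standard Facts}\label{sec:facts}
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Bars count ranks} \citep[Section~VII.1]{edelsbrunner2010}. For $0\le r\le s$, the rank of the map $H_\ell(K_r(x))\to H_\ell(K_s(x))$ induced by inclusion is the number of bars of $x$ that contain $[r,s]$.

\item \emph{Contiguous maps agree in homology} \citep[\S12]{munkres1984}. If $\varphi,\psi\colon K\to L$ are simplicial maps and $\varphi(\sigma)\cup\psi(\sigma)\in L$ for every $\sigma\in K$, then $\varphi$ and $\psi$ induce the same map in homology.

\item \emph{The JS divergence is convex on $\mathcal P\times\mathcal P$ and takes values in $[0,1]$.} The short verification is recalled in Appendix~\ref{sec:js}.
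\end{enumerate}

% -----------------------------------------------
\section{Stability of the PL+JS Statistic}
% -----------------------------------------------
\subsection{Definition of the Statistic}
Fix $M\in\mathbb N$, $\theta\in(0,1]$ and $\gamma\in[0,1]$.

\begin{definition}[PL+JS Statistic]
For a point cloud $x$, define functions on $[0,S]$ by
\[
F(x):=\frac{\theta MS}{4}+\sum_{m=1}^M\lambda_m(x),\qquad
\rho(x):=\frac{F(x)}{\int_0^SF(x)\,dt},\qquad
p(x):=\Mix(\rho(x)),
\]
where $\Mix(q):=(1-\gamma)q+\gamma u_S$. The \emph{PL+JS statistic} of two clouds is
\[
T_\ell(x^{(1)},x^{(2)}):=\sqrt{\JS\bigl(p(x^{(1)})\,\Vert\,p(x^{(2)})\bigr)}.
\]
\end{definition}

This is the statistic of \citet[Definition~2 and Theorem~9]{nakayama2025}. There the constant $\theta MS/4$ is written as $\theta A_{\max}u_S$, with $A_{\max}=MS^2/4$.

\subsection{Continuity of the Statistic}\label{sec:continuity}

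\begin{theorem}[H\"older Continuity]\label{thm:main}
Let $x^{(1)},x^{(2)},\tilde x^{(1)},\tilde x^{(2)}$ be point clouds of any sizes, and put $\eps_i:=d_H(x^{(i)},\tilde x^{(i)})$. Then
\begin{equation}\label{eq:main}
\bigl|T_\ell(x^{(1)},x^{(2)})-T_\ell(\tilde x^{(1)},\tilde x^{(2)})\bigr|
\le C_*\sqrt{\max\{\eps_1,\eps_2\}},\qquad
C_*:=4\sqrt{\frac{1-\gamma}{\theta S}}.
\end{equation}
In particular, the left-hand side is at most $C_T\sqrt{\eps_1+\eps_2}$, where $C_T:=\sqrt{2SC_\phi C_{\mathrm{Density}}}$ and
\[
C_\phi:=\frac{1+\theta}{(\gamma+\theta)\log2}\Bigl(1+\frac{2(1-\gamma)}{\theta}\Bigr),\qquad
C_{\mathrm{Density}}:=\frac{8(1-\gamma)}{S^2}\Bigl(\frac1\theta+\frac1{\theta^2}\Bigr).
\]
\end{theorem}

The last assertion is Nakayama's theorem, without its hypotheses that the diagrams lie in $[0,S]^2$ and that $x^{(i)}$ and $\tilde x^{(i)}$ have the same size. Two lemmas prepare the proof.

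\begin{lemma}[Stability of Landscape Layers]\label{lem:landscape}
If $d_H(x,y)\le\eps$, then $|\lambda_m(x)(t)-\lambda_m(y)(t)|\le2\eps$ for all $m$ and $t$.
\end{lemma}

\begin{proof}
Choose maps $f,g$ between the index sets with $\|x_i-y_{f(i)}\|\le\eps$ and $\|y_j-x_{g(j)}\|\le\eps$. Each increases distances by at most $2\eps$. For $2\eps\le r\le s$ we therefore have simplicial maps
\[
K_{r-2\eps}(x)\xrightarrow{\ f\ }K_r(y)\hookrightarrow K_s(y)\xrightarrow{\ g\ }K_{s+2\eps}(x).
\]
The composite moves each point by at most $2\eps$. So for $\sigma\in K_{r-2\eps}(x)$, the points indexed by $\sigma\cup g(f(\sigma))$ have diameter at most $r+2\eps\le s+2\eps$. By (F2), the composite induces the same map on $H_\ell$ as the inclusion. Its rank is at most that of the middle arrow, so (F1) gives
\begin{equation}\label{eq:erosion}
\#\{\text{bars of $x$ containing }[r-2\eps,s+2\eps]\}\le\#\{\text{bars of $y$ containing }[r,s]\}.
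\end{equation}
For $\ell=0$ the bar $[0,\infty)$ is counted once on each side. Hence \eqref{eq:erosion} also holds when only finite bars are counted.

Now suppose $0\le h<\lambda_m(x)(t)-2\eps$. Then at least $m$ finite bars of $x$ contain $[t-h-2\eps,t+h+2\eps]$, and in particular $t-h\ge2\eps$. By \eqref{eq:erosion}, at least $m$ finite bars of $y$ contain $[t-h,t+h]$, so $\lambda_m(y)(t)\ge h$. Since also $\lambda_m(y)\ge0$, we get $\lambda_m(y)(t)\ge\lambda_m(x)(t)-2\eps$. Exchanging $x$ and $y$ gives the other inequality.
\end{proof}

\begin{lemma}[Ratio Bound for the Densities]\label{lem:ratio}
If $d_H(x,y)\le\eps$ and $\kappa:=1+8\eps/(\theta S)$, then $\rho(x)\ge\kappa^{-2}\rho(y)$ on $[0,S]$.
\end{lemma}

\begin{proof}
Both $F(x)$ and $F(y)$ are at least $\theta MS/4$. By Lemma~\ref{lem:landscape}, they differ by at most $2M\eps=(\kappa-1)\theta MS/4$. Hence $\kappa^{-1}F(y)\le F(x)\le\kappa F(y)$. Use the first inequality in the numerator of $\rho(x)$ and the second in its denominator.
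\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\mathcal P\times\mathcal P$, put $J(q_1,q_2):=\JS(\Mix(q_1)\Vert\Mix(q_2))$. Since $\Mix$ is affine, (F3) shows that $J$ is convex and that
\begin{equation}\label{eq:range}
0\le J(q_1,q_2)\le(1-\gamma)\,\JS(q_1\Vert q_2)+\gamma\,\JS(u_S\Vert u_S)\le1-\gamma.
\end{equation}
Write $P:=(\rho(x^{(1)}),\rho(x^{(2)}))$ and $\tilde P:=(\rho(\tilde x^{(1)}),\rho(\tilde x^{(2)}))$. The two values of $T_\ell$ in \eqref{eq:main} are the square roots of $J(P)$ and $J(\tilde P)$.

Let $\eps:=\max\{\eps_1,\eps_2\}$, take $\kappa$ as in Lemma~\ref{lem:ratio}, and set
\begin{equation}\label{eq:eta}
\eta:=1-\kappa^{-2}\le2(\kappa-1)=\frac{16\eps}{\theta S}.
\end{equation}
By Lemma~\ref{lem:ratio}, both components of $P-(1-\eta)\tilde P$ are nonnegative, and each has integral $\eta$. Therefore
\[
P=(1-\eta)\tilde P+\eta Q\qquad\text{for some }Q\in\mathcal P\times\mathcal P,
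\]
with $Q$ arbitrary if $\eta=0$. Convexity and \eqref{eq:range} give
\begin{equation}\label{eq:convex}
J(P)-J(\tilde P)\le\eta\bigl(J(Q)-J(\tilde P)\bigr)\le(1-\gamma)\eta\le C_*^2\,\eps.
\end{equation}
By symmetry, $|J(P)-J(\tilde P)|\le C_*^2\eps$. Now \eqref{eq:main} follows from $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$.

Finally, $C_T^2=(1+1/\theta)\,C_\phi\,C_*^2$ and $C_\phi\ge1/\log2>1$, so $C_*\le C_T$.
\end{proof}

\begin{remark}[Truncating the infinite bar]
One may prefer to replace $[0,\infty)$ by $[0,S)$ instead of discarding it. If $[0,S)$ is counted on the left of \eqref{eq:erosion}, it is also counted on the right. So the theorem holds under this convention too, with the same proof.
\end{remark}

\subsection{A Lipschitz Refinement}
The ratio bound also improves the exponent, if we allow one further published result: $\sqrt{\JS}$ satisfies the triangle inequality on $\mathcal P$ \citep{endres2003}. This result is used only in the following corollary.

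\begin{corollary}[Lipschitz Continuity]\label{cor:lipschitz}
In the setting of Theorem~\ref{thm:main},
\[
\bigl|T_\ell(x^{(1)},x^{(2)})-T_\ell(\tilde x^{(1)},\tilde x^{(2)})\bigr|
\le\frac{16}{\theta S}\sqrt{\frac{1-\gamma}{\log2}}\;(\eps_1+\eps_2).
\]
\end{corollary}

\begin{proof}
Fix $i$, put $q:=\rho(x^{(i)})$ and $\tilde q:=\rho(\tilde x^{(i)})$, and define $\eta$ by \eqref{eq:eta} with $\eps=\eps_i$. Lemma~\ref{lem:ratio}, applied in both directions, gives $|q-\tilde q|\le\eta(q+\tilde q)$. From $\log z\le z-1$ we obtain
\[
\JS(q\Vert\tilde q)\le\frac1{2\log2}\int_0^S\frac{(q-\tilde q)^2}{q+\tilde q}\,dt\le\frac{\eta^2}{\log2}.
\]
By \eqref{eq:range}, $T_\ell(x^{(i)},\tilde x^{(i)})\le\eta\sqrt{(1-\gamma)/\log2}$. The triangle inequality bounds the difference in the statement by $T_\ell(x^{(1)},\tilde x^{(1)})+T_\ell(x^{(2)},\tilde x^{(2)})$, and \eqref{eq:eta} completes the estimate.
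\end{proof}

% -----------------------------------------------
\section{Illustration: The Size of the Constant}
% -----------------------------------------------
For the values $S=1$ and $(\gamma,\theta)=(0,0.011)$ recommended by \citet{nakayama2025}, the two H\"older constants are $C_T\approx5.7\times10^4$ and $C_*\approx38$. The next example shows that the remaining growth as $\theta\to0$ is a property of the statistic itself.

\begin{example}[Flattened tetrahedra]
Take $d=3$, $\ell=M=S=1$ and $\gamma=0$. For $n\ge3$, put $\delta:=1/(2n)$, $\theta:=\delta/2$, and $a_k:=\frac12+k\delta$ for $1\le k\le n$. The four points
\[
(3k\pm a_k/2,\ 0,\ z/2),\qquad(3k,\ \pm a_k/2,\ -z/2)
\]
span a tetrahedron with two opposite edges of length $a_k$ and four edges of length $(a_k^2/2+z^2)^{1/2}$. Let $x$ consist of all $4n$ points with $z=z_k:=a_k/\sqrt2$, so that the tetrahedra are regular. Let $y$ consist of those with $z=z_k':=((a_k-\delta)^2-a_k^2/2)^{1/2}$, which is real because $a_k-\delta\ge\frac34a_k$. Since $z_k^2-(z_k')^2\le2a_k\delta$, we have
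\[
d_H(x,y)\le\max_k\frac{z_k-z_k'}2\le\sqrt2\,\delta<3\theta.
\]

Different tetrahedra are at distance at least $2$, so they do not interact at scales in $[0,1]$. A regular tetrahedron has no bar in degree $1$, and hence $p(x)\equiv1$. The $k$-th tetrahedron of $y$ has the single bar $[a_k-\delta,a_k)$. Thus $\lambda_1(y)$ vanishes on $[0,\frac12]$, and its integral over $[0,1]$ is $n\delta^2/4=\theta/4$. It follows that $p(y)=\frac12$ on $[0,\frac12]$. The JS integrand is nonnegative, so this interval alone gives
\[
T_1(x,y)^2\ge\tfrac14\bigl(\log_2\tfrac43+\tfrac12\log_2\tfrac23\bigr)>\tfrac1{36},
\qquad\text{whereas}\qquad T_1(x,x)=0.
\]
For these parameters, any valid constant in \eqref{eq:main} is therefore at least $1/(6\sqrt{3\theta})$, and any valid constant in Corollary~\ref{cor:lipschitz} is at least $1/(18\theta)$. Both bounds thus have the optimal order in $\theta$.
\end{example}

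% -----------------------------------------------
\section{Discussion and Conclusion}
% -----------------------------------------------
\subsection{Summary of Contributions}
The continuity of the PL+JS statistic comes from three observations. Landscape layers move by at most twice the Hausdorff distance. The regularizing constant turns this additive bound into a bound on ratios, which survives normalization. A bounded convex function of densities changes little when their ratios are close to $1$. Together these give Nakayama's theorem with fewer hypotheses and a smaller constant.

\subsection{Perspectives for Future Research}
The proof of Theorem~\ref{thm:main} uses only that the divergence is convex, takes values in $[0,1]$, and vanishes on equal arguments. It therefore applies unchanged when $\JS$ is replaced by the total variation distance or the squared Hellinger distance, each normalized to have maximum $1$. It would be useful to know which of these choices gives the most powerful permutation test. We have also not determined the best numerical factor in \eqref{eq:main}, or the best dependence on $\theta$ when $\gamma>0$ is fixed.

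\appendix
% -----------------------------------------------
\section{Convexity and Range of the JS Divergence}\label{sec:js}
% -----------------------------------------------
We verify (F3). Let $a,b\ge0$ and $m:=(a+b)/2$. Then
\[
a\log\frac am=\sup_{v\in\mathbb R}\,\bigl\{a(v+1)-m\exp(v)\bigr\}.
\]
Indeed, for $a>0$ the supremum is attained at $v=\log(a/m)$, and for $a=0$ both sides are $0$. The right-hand side is a supremum of linear functions of $(a,b)$, so it is convex. Taking $v=0$ for the lower bound and using $a\le2m$ for the upper bound gives
\[
a-m\le a\log\frac am\le a\log2.
\]
The same statements hold with $a$ and $b$ exchanged. Adding the two, we see that the integrand $\frac12\bigl(a\log_2\frac am+b\log_2\frac bm\bigr)$ is convex and lies between $0$ and $m$. Integration with $a=p(t)$ and $b=q(t)$ proves (F3).

\end{document}
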